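# Causal pieces at the edge of chaos: saturation and exponential growth in randomly initialised spiking neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of causal pieces of a spiking neural network (SNN) at initialisation correlates with training success. For deep networks, however, known results concern the largest possible number of pieces rather than the typical one. We show that the typical number undergoes a phase transition. We study single-spike leaky integrate-and-fire (LIF) networks of width $N$, with arbitrary finite time constants and inputs from a short time window. The weights are Gaussian, centred so that each neuron has the same total input weight, and their fluctuations are set by a gain $g$.

For every $g<1$, a number $N^{O(\log\log N)}$ of pieces covers almost the whole input domain, at every depth. For every $g$ in an interval directly above $1$, covering any fixed fraction of the domain requires $\exp(c(g-1)^2L)$ pieces, for depths $L$ up to a multiple of $N$. Both statements hold with high probability at finite width, despite inhibition, silent neurons and discontinuous spike times. Thus, random SNNs can have exponentially many causal pieces, and the critical gain does not depend on the neuron parameters.

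## 1 Introduction

Networks in which each neuron spikes at most once can be trained with exact gradients [1–3], but the outcome depends strongly on the initial weights [4, 5]. Dold and Petersen [5] proposed to assess an initialisation by its *causal pieces*, the sets of inputs that are processed by the same subnetwork. In their experiments, networks with more pieces trained better. They also found that the number of pieces first rises with depth and then stagnates, and suggested an analogy with ReLU networks. There, Hanin and Rolnick proved that standard initialisations give, on average, only polynomially many linear pieces in the number of neurons [6, 7].

Is this stagnation unavoidable in random SNNs, and if not, what controls it? Subsequent theory has treated extremal networks. Singh, Montúfar and Kutyniok [8] obtained exponentially many pieces from hand-designed weights, for neurons with a ReLU-type response. Dold, Elbrächter and Petersen [9] proved the general upper bound $(N+1)^{2NL}$, and sharper bounds for models whose pieces are polyhedral in suitable coordinates. The standard LIF neuron with exponential synapses is not among those models. Both papers point to the need for an average-case theory.

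We answer the question for standard LIF neurons. Suppose that the weights of a neuron with $n$ inputs are drawn from $\mathcal N(\mu,\sigma^2)$ and shifted to have empirical mean exactly $\mu$. Then saturation gives way to exponential growth at

$$\sigma=\mu\sqrt n .$$

Saturation holds everywhere below this value (Theorem 1), and exponential growth holds immediately above it (Theorem 2).

Several ideas come from earlier work. The transition to chaos in random rate networks, including its quadratic onset, goes back to Sompolinsky, Crisanti and Sommers [10]. Its relation to expressivity was developed in [11, 12]. Expansions in orthogonal polynomials show that centred and normalised nonlinear layers drive inputs apart [13–15], and we use a form of this principle. Volleys of nearly synchronous spikes are familiar from synfire chains [16], and fixed row sums appear in [17, 18]. In [4], initialisations of non-leaky networks are derived from the spectrum of the layer Jacobian. None of these works counts causal pieces. To do so, we have to control a discontinuous spike-time map on exponentially small scales.

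Section 2 contains the definitions and Section 3 the results. The theorems are proved in the Appendix.

## 2 Methods

Fix time constants $\tau_{\rm m},\tau_{\rm s}\in(0,\infty)$ and a threshold $\vartheta>0$. Put $a=1/\tau_{\rm m}$, $b=1/\tau_{\rm s}$ and

$$k(t)=\frac{b}{b-a}\left(e^{-at}-e^{-bt}\right),$$

with $k(t)=bte^{-bt}$ if $a=b$. The response of a current-based LIF neuron to a spike is $K(t)=k(t)$ for $t\ge0$ and $K(t)=0$ for $-\infty\le t<0$. We write $[n]=\{1,\dots,n\}$.

**Definition 1 (LIF network).** A network has $d$ inputs and $L$ layers of $N$ neurons. Given input spike times $t^{(0)}=x\in\mathbb R^d$, the potential and spike time of neuron $i$ in layer $\ell$ are

$$u_i^{(\ell)}(t)=\sum_jW^{(\ell)}_{ij}K\big(t-t_j^{(\ell-1)}\big),\qquad t_i^{(\ell)}=\inf\{t:u_i^{(\ell)}(t)=\vartheta\},$$

where $\inf\emptyset=\infty$.

We use the pieces of [5] for fixed weights, taking the whole last layer as output, as in [9].

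**Definition 2 (Causal piece).** The *causal set* of neuron $i$ in layer $\ell$ is $\{j:t_j^{(\ell-1)}<t_i^{(\ell)}\}$ if it spikes, and empty otherwise. The *causal subnetwork* contains the neurons of layer $L$ and, recursively, all members of the causal sets of its neurons. Each neuron is recorded with its causal set. A *causal piece* is the set of all inputs with a given causal subnetwork.

Pieces that data never visit are of little practical interest. We therefore count the pieces that carry the volume of the input domain $\Omega=[0,r]^d$.

**Definition 3 (Effective number of pieces).** For $0<\alpha<1$, let $\eta_L(\alpha)$ be the least number of causal pieces that together cover at least a fraction $\alpha$ of the volume of $\Omega$.

The total number of pieces is at least $\eta_L(\alpha)$.

**Definition 4 (Centred Gaussian initialisation).** Let $m>\vartheta/\max K$ and $g>0$. A layer with $n$ inputs has weights

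$$W_{ij}=m\left[\frac1n+\frac g{\sqrt n}\big(G_{ij}-\bar G_i\big)\right],\qquad \bar G_i=\frac1n\sum_jG_{ij},$$

where all $G_{ij}$, in all layers, are independent standard Gaussians. We call $g$ the *gain*.

Each row sums to $m$. The condition on $m$ says that synchronous input drives a neuron above threshold. In the notation of the introduction, $g=\sigma/(\mu\sqrt n)$. Networks of different depths are obtained by truncating one infinite sequence of layers.

## 3 Results

Fix $d\ge3$ and $\tau_{\rm m},\tau_{\rm s},\vartheta,m$. There are constants $r>0$, $g_0>1$ and $c_*>0$, depending only on these parameters, for which the following results hold. In particular, the domain $\Omega$ is the same for all gains, widths and depths.

### 3.1 Below gain one, depth stops creating pieces

**Theorem 1 (Saturation).** Let $0<g<1$. There is a constant $C_g$ such that, with $L_0=\lceil C_g\log\log N\rceil$, the following holds for every $\alpha\in(0,1)$, every $p\in\mathbb N$ and all sufficiently large $N$.

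**(a)** For each $x\in\Omega$, with probability at least $1-N^{-p}$, every neuron in every layer $\ell>L_0$ has causal set $[N]$.

**(b)** With probability at least $1-1/N$,

$$\sup_{L\ge1}\ \eta_L(\alpha)\le N^{14d(L_0+1)} .$$

The proof is given in Appendix A.2.2.

### 3.2 Above gain one, the number of pieces grows exponentially

**Theorem 2 (Exponential growth).** Let $1<g\le g_0$, $\alpha\in(0,1)$ and $\gamma=c_*(g-1)^2$. There are $L_1,\kappa>0$, depending on $g$ and $\alpha$, such that

$$\Pr\big[\eta_L(\alpha)>e^{\gamma L}\big]\ge1-e^{-\gamma L}\qquad\text{whenever }L_1\le L\le\kappa N .$$

The proof is given in Appendices A.2.3–A.2.5. At depth proportional to $N$, raising the gain past one thus changes the effective number of pieces from at most $N^{O(\log\log N)}$ to at least $e^{cN}$.

### 3.3 The transition is visible on data

The experiments of [5] count the pieces that contain a data point. This number shows the same transition.

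**Corollary 1 (Occupied pieces).**

**(a)** Let $g<1$. For a data set in $\Omega$ of size polynomial in $N$, with probability tending to one, the number of occupied pieces is the same at all depths $L\ge L_0$.

**(b)** In the setting of Theorem 2, $M$ independent uniform samples from $\Omega$ occupy at least $M(1-\alpha-Me^{-\gamma L})$ pieces on average.

*Proof.* Part (a) follows from Theorem 1(a) by a union bound. For (b), at most $e^{\gamma L}$ pieces have relative volume at least $e^{-\gamma L}$. On the event of Theorem 2, they cover less than a fraction $\alpha$ of $\Omega$. Hence a given sample shares its piece with another sample with probability at most $e^{-\gamma L}+\alpha+(M-1)e^{-\gamma L}$. ∎

### 3.4 The leak confines spike times and separates inputs

We outline the mechanism. Most neurons of a layer fire in a volley of some small temporal spread $w$. For $g$ near one, the next layer has spread

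$$w'\approx gw(1-\beta w^2),$$

where $\beta>0$ because the neuron leaks. For $g<1$, the volley collapses. Soon every neuron waits for all of its inputs, and no new pieces arise.

For $g>1$, the spread settles at order $\sqrt{g-1}$. The gain then exactly compensates for the variance lost to the nonlinearity of the neuron. By a strict form of the Gaussian Poincaré inequality, it overcompensates for small differences between two inputs. Measured by a suitable angle, these grow by a factor of at least $1+cw^4$ per layer. Eventually, two groups of neurons fire in opposite orders for the two inputs. A neuron of the next layer that fires between the groups places the inputs in different pieces.

## 4 Discussion

The stagnation of causal pieces with depth is a property of the initialisation. The results suggest a simple rule for avoiding it: fix the sum of each neuron's weights, and make the Euclidean norm of the centred weights slightly larger than that sum. This requires inhibition, since for nonnegative weights the norm is always smaller than the sum. The resulting spike volleys keep a constant width, whereas the construction of [8] contracts spike-time differences with depth, as noted in [9].

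The optimised Gaussian initialisation of [5] has $\sigma/(\mu\sqrt n)\approx0.67\,n^{-0.2}$. This is about $0.37$ at width $20$, where stagnation was observed. The agreement is only suggestive, because those experiments use non-leaky neurons and uncentred weights.

Our constants are not optimised, and the widths required by the proofs are far larger than those used in practice. Table 1 lists what is and is not covered.

**Table 1: Scope of the results.**

| Status | Content |
|---|---|
| **Proved** | Saturation for $0<g<1$ and exponential growth for $1<g\le g_0$, for all finite time constants, centred Gaussian weights and a short input window. |
| **Left open** | The cases $g=1$ and $g>g_0$, a matching upper bound on the growth rate, uncentred weights, the non-leaky limit $\beta=0$, and the effect on training. |

## A Technical appendices

### A.1 Methods

#### A.1.1 Conventions

Dividing weights and threshold by $m$, we assume $m=1$. Throughout, $g^2\le2$ and $N\ge d$. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $a,b,\vartheta,d$ unless subscripts indicate otherwise.

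For $v\in\mathbb R^n$, let $\bar v$ be its mean, $\|v\|^2=\frac1n\sum_jv_j^2$, and $\operatorname{sd}(v)=\|v-\bar v\mathbf 1\|$. Distances to subspaces refer to $\|\cdot\|$, while $|\cdot|$ is the Euclidean norm. We write $X=O_G(s)$ if $\Pr[|X|>Csz]\le Ce^{-z^2}$ for all $z\ge0$. Derivatives at kinks are right derivatives.

A *volley* $\mathbf t\in(\mathbb R\cup\{\infty\})^n$, with $n\in\{d,N\}$, is the vector of spike times of one layer. Since the dynamics commute with time shifts, each volley may be given its own time origin. We always condition on the preceding layers, so the neurons of the next layer are independent and identically distributed. For one row $W$ of weights,

$$W\cdot v=\bar v+gZ(v),\qquad Z(v)=n^{-1/2}\,G\cdot(v-\bar v\mathbf 1)\sim\mathcal N\big(0,\operatorname{sd}(v)^2\big).\tag{1}$$

We use Gaussian concentration in the following form [19]. An $A$-Lipschitz function of a standard Gaussian vector has variance at most $A^2$. It falls below its mean by more than $t$ with probability at most $e^{-t^2/(2A^2)}$.

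#### A.1.2 A normal form for the spike time

The function $k$ solves $k''+(a+b)k'+abk=0$. The kernel $K$ crosses $\vartheta$ exactly twice, both times with nonzero slope. Let $t_*$ be the first crossing and put $k_j=k^{(j)}(t_*)/k'(t_*)$. The differential equation gives

$$k''^2-k'k'''=ab(k'^2-kk'')=ab^3e^{-(a+b)t},$$

and therefore $\beta:=k_2^2-k_3>0$.

Let $\mathcal E$ be the span of $1,e^{at},e^{bt}$, with $te^{at}$ replacing $e^{bt}$ if $a=b$. This space is translation invariant. Each element is determined by its value and first two derivatives at $0$. We use the basis $1,f,h$ given by

$$f(t)=\frac{k(t_*)-k(t_*-t)}{k'(t_*)},\qquad h(t)=t^2+O(t^3).$$

Fix $0<\rho\le t_*/4$ such that $k'>0$ on $[0,t_*+\rho]$ and $k(\rho)\le\vartheta/4$, and such that $\frac12\le f'\le2$ and $\frac12f^2\le h\le2f^2$ on $[-\rho,\rho]$. Define

$$\psi(y)=\frac{k(t_*+y)-k(t_*)}{k'(t_*+y)},\qquad \chi(y)=\frac12\left[\frac{k''(t_*+y)}{k'(t_*+y)}-k_2\right].$$

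Comparing values and two derivatives at $t=0$ shows that

$$k(t_*+y-t)=k(t_*+y)+k'(t_*+y)\big[\chi(y)h(t)-f(t)\big].$$

Let $S\subseteq\{j:|t_j|\le\rho\}$. Let $f_S$ be the vector with entries $f(t_j)$ on $S$ and $0$ elsewhere, and define $h_S$ likewise. Since the weights sum to one, for $|y|\le\rho$ we have

$$u(t_*+y)-\vartheta=k'(t_*+y)\big[\psi(y)+\chi(y)Q-P\big]+R(y),\tag{2}$$

where

$$P=W\cdot f_S,\qquad Q=W\cdot h_S,\qquad R(y)=\sum_{j\notin S}W_j\big[K(t_*+y-t_j)-k(t_*+y)\big].$$

Put $\|R\|_*=\sup_{|y|\le\rho}(|R|+|R'|)$ and $\Xi=|P|+|Q|+\|R\|_*$. If $\Xi$ is below a small constant $c_0$, the right side of (2) has derivative at least $c$ and exactly one zero $y(P,Q,R)$ in $(-\rho,\rho)$. The function $Y(P,Q)=y(P,Q,0)$ is analytic, $Y(0,Q)=0$, and

$$y(P,Q,R)=Y(P,Q)+O(\|R\|_*),\qquad y(P,Q,R)=P-\frac{R(0)}{k'(t_*)}+O(\Xi^2).\tag{3}$$

Taylor expansion gives $\chi(y)=-\frac\beta2y+O(y^2)$ and

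$$f(y)=y-\tfrac{k_2}2y^2+\tfrac{k_3}6y^3+O(y^4),\qquad \psi(y)=y-\tfrac{k_2}2y^2+\big(\tfrac{k_2^2}2-\tfrac{k_3}3\big)y^3+O(y^4).$$

Thus $f(y)=\psi(y)-\frac\beta2y^3+O(y^4)$. Insert $\psi(Y)=P-\chi(Y)Q$. For small real or complex $P,Q$, with $\varepsilon=|P|+|Q|^{1/2}$, we obtain

$$f(Y)=P+\tfrac\beta2(PQ-P^3)+O(\varepsilon^4),\qquad h(Y)=P^2+O(\varepsilon^3).\tag{4}$$

#### A.1.3 Outliers and early spikes

Let $\omega=f^2$ on $[-\rho,\rho]$ and $\omega=(\max K/k'(t_*))^2$ elsewhere, including at $\infty$. Then $\omega(t)$ is comparable to $\min(t^2,1)$. The *clipped spread* $s$ of a volley, relative to its origin, is defined by $s^2=\frac1n\sum_j\omega(t_j)$.

Call a neuron *calm* if

$$\sup_t|u(t)-K(t)|\le\min\Big\{\tfrac\vartheta4,\ \tfrac12\big(\vartheta-k(t_*-\rho)\big)\Big\}.$$

A calm neuron does not fire before $t_*-\rho$. If also $\Xi\le c_0$, it fires at $t_*+y(P,Q,R)$ and its causal set contains $S$.

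**Lemma 1 (Fluctuations).** We have $\|R\|_*=O_G(\sqrt{|S^c|/n})$. If $s\le1$, a neuron is calm with probability at least $1-Ce^{-c/s}$.

*Proof.* Order a set $J\subseteq[n]$ by spike time, and let $M_J$ be the largest absolute partial sum of $(W_j)_{j\in J}$. The $i$-th partial sum is $i/n+gn^{-1/2}(G_{j_1}+\dots+G_{j_i}-i\bar G)$. Lévy's maximal inequality therefore gives $M_J=O_G(\sqrt{|J|/n})$. By summation by parts,

$$\Big|\sum_{j\in J}W_jF(t_j)\Big|\le M_J\big(\sup|F|+\operatorname{TV}(F)\big),$$

where the supremum and total variation are taken over an interval containing these spike times. Since $K$ and $K'$ are bounded and have bounded variation, $J=S^c$ gives the first claim.

Next, take $F(t_j)=K(t-t_j)-K(t)$. The set $J=\{j:|t_j|>\sqrt s\}$ has at most $Csn$ elements. On $[-\sqrt s,\sqrt s]$, the supremum and variation of $F$ are $O(\sqrt s)$, uniformly in $t$. Applying the bound to $J$ and to $J^c$ gives $\sup|u-K|=O_G(\sqrt s)$. ∎

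### A.2 Mathematical proofs

#### A.2.1 Evolution of the spread

Call $(\mathbf t,S)$ *regular with spread $w>0$* if, for a suitable origin, $|t_j|\le\rho$ on $S$ and

$$|S^c|\le w^{100}n,\qquad \overline{f_S}=0,\qquad \|f_S\|=w,\qquad \|h_S\|\le2\sqrt d\,w^2 .$$

The neurons outside $S$ may fire at any time, or not at all. We always assume $w\le w_0$ for a sufficiently small constant $w_0$. The clipped spread is then at most $2w$.

For small $r$, every nonconstant $x\in\Omega$ is regular with $S=[d]$ and some spread $w(x)\le2r\le w_0$. Indeed, a unique origin in $[0,r]$ gives $\overline{f_S}=0$, and $\|h_S\|\le2\max_j|f(t_j)|\,\|f_S\|\le2\sqrt d\,w^2$.

For a regular volley, $h=f^2+O(|f|h)$ and Cauchy–Schwarz give $\overline{h_S}=w^2+O(w^3)$. Let $e_1=f_S/w$ and $e_2$ be an orthonormal basis of the span of $f_S$ and $h_S-\overline{h_S}\mathbf 1$. Then $z=(Z(e_1),Z(e_2))$ is standard Gaussian, and

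$$P=P(z)=gwz_1,\qquad Q=Q(z)=\overline{h_S}+w^2(q_1z_1+q_2z_2),\qquad |q_1|,|q_2|\le C.\tag{5}$$

If the span is one-dimensional, we take $q_2=0$ and an independent auxiliary Gaussian $z_2$.

Put $\lambda=\log(1/w)$ and $Y_0(z)=Y(P(z),Q(z))$. Call a neuron *typical* if it is calm, $|z|\le\lambda$ and $\|R\|_*\le w^{40}$. By Lemma 1, this fails with probability at most $w^{200}$. A typical neuron $i$, with Gaussian vector $z^i$, fires at $t_*+y_i$, where

$$y_i=Y_0(z^i)+O(w^{40}).$$

A set $S'\subseteq[N]$ of typical neurons is *admissible* if it omits at most $w^{150}N$ neurons.

We write *w.o.p.* (with overwhelming probability) for probability at least $1-e^{-c_wN}$ when $N\ge N_w$. Here $c_w$ and $N_w$ are uniform for $w$ bounded away from zero. By Hoeffding's inequality, w.o.p. the set of all typical neurons is admissible. Moreover, w.o.p.,

$$\frac1N\sum_{i\in S'}F(z^i)=\mathbb EF(z)+O(w^{100})\tag{6}$$

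for all admissible $S'$ and all polynomials $F$ of degree at most $40$ with coefficients $O(1)$. To see this, apply Hoeffding's inequality to each monomial, truncated to $|z|\le\lambda$. The truncation and the omitted neurons contribute $O(w^{150}\lambda^{40})$.

**Lemma 2 (Spread).** Let $\frac23\le g^2\le2$ and let $(\mathbf t,S)$ be regular with spread $w$. W.o.p., for every admissible $S'$, the next volley $(\mathbf t',S')$ is regular with origin $t_*+\sigma$, where $\sigma=O(w^3)$, and its spread satisfies

$$\frac1{w'^2}=\frac1{g^2w^2}+\zeta,\qquad \beta\le\zeta\le3\beta .\tag{7}$$

*Proof.* In (4) we have $\varepsilon\le Cw(1+|z|)$. By (5), $\mathbb EP^2Q=g^2w^4+O(w^5)$ and $\mathbb EP^4=3g^4w^4$. Hence (4) and (6) give

$$\frac1N\sum_{S'}f(y_i)=O(w^3),\qquad \frac1N\sum_{S'}h(y_i)^2=3g^4w^4+O(w^5),$$

$$\frac1N\sum_{S'}f(y_i)^2=g^2w^2-\beta g^2(3g^2-1)w^4+O(w^5).$$

Since $f'\ge\frac12$, some $\sigma=O(w^3)$ satisfies $\sum_{S'}f(y_i-\sigma)=0$. We have

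$$f(y-\sigma)=f(y)-\sigma+O(|\sigma y|+\sigma^2),\qquad h(y-\sigma)=h(y)+O(|\sigma y|+\sigma^2).$$

The shift therefore changes both mean squares by $O(w^5)$. This gives (7), with $\zeta=\beta(3-g^{-2})+O(w)$. Regularity follows from $y_i=O(w\lambda)$, $w^{150}\le w'^{100}$ and $\sqrt3<2\sqrt d$. ∎

#### A.2.2 Proof of Theorem 1

The next two lemmas apply to any volley whose clipped spread $s$ is at most a small constant $s_*$. We choose $w_0\le s_*/2$.

**Lemma 3 (Contraction).** Given the volley, there is an origin within $s$ of $t_*$ relative to which the spike time $t'$ of a neuron satisfies

$$\mathbb E\,\omega(t')\le g^2s^2+Cs^3,\qquad \mathbb E\,\omega(t')^p\le C_ps^{2p}\quad(p\in\mathbb N),\qquad \Pr[|t'|>\rho]\le Ce^{-c/s}.$$

*Proof.* Take $S=\{j:|t_j|\le\rho\}$. Then $|S^c|\le Cs^2n$, so $\Xi=O_G(s)$ by (1) and Lemma 1. The variable $X=P-R(0)/k'(t_*)$ equals $W\cdot v$, where

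$$v_j=\frac{K(t_*)-K(t_*-t_j)}{k'(t_*)},\qquad v_j^2\le\omega(t_j).$$

Thus $|\mathbb EX|\le s$ and $\operatorname{Var}X\le g^2s^2$. Take $t_*+\mathbb EX$ as the origin. Outside an event of probability $Ce^{-c/s}$, the neuron is calm and $\Xi$ is below a sufficiently small constant. Then (3) gives $|t'|\le\rho$ and $\omega(t')=(X-\mathbb EX)^2+O((\Xi+s)^3)$. As $\omega$ is bounded, all three claims follow. ∎

**Lemma 4 (Stability).** For $N\ge N_g$, a neuron has the following property with probability at least $1-N^{-4}$. If each finite input spike time moves by at most $\delta\le N^{-28}$, and silent inputs stay silent, then its causal set is unchanged. If it fires, its spike time moves by at most $N^{14}\delta$.

*Proof.* Let $\epsilon=N^{-12}$. We show that, with the stated probability,

1. $\sum_j|W_j|\le N$;
2. $|u(t_j)-\vartheta|>\epsilon$ for all finite $t_j$;
3. $|u'(t)|>\epsilon$ whenever $|u(t)-\vartheta|\le\epsilon^2$.

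Condition 1 fails with exponentially small probability, since $\sum|W_j|\le1+g|G|$. For the others, we use that a Gaussian $X$ satisfies

$$\Pr[|X|\le\epsilon]\le\frac{C\epsilon}{\max\{|\mathbb EX|,\sqrt{\operatorname{Var}X}\}}.\tag{8}$$

Let $\bar u=\mathbb Eu$. If $\bar u(t_j)\ge\vartheta/2$, the vector $(K(t_j-t_l))_l$ has mean at least $\vartheta/2$ and a zero entry. By (1), $\operatorname{Var}u(t_j)\ge g^2\vartheta^2/(4N)$. Otherwise $|\bar u(t_j)-\vartheta|\ge\vartheta/2$. So condition 2 fails with probability at most $C_gN^{3/2}\epsilon$.

Suppose that condition 1 holds and condition 3 fails at $t$. The last input spike $t_j\le t$ satisfies $t-t_j\le C\log N$, because $K$ decays exponentially. Choose $\hat t\in(t-\epsilon,t]$ of the form $t_j+i\epsilon$ with an integer $i\ge0$. On $[\hat t,t]$, the potential solves the same differential equation as $k$, with bounded data at $t$. Hence $|u''|\le C$ there, and

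$$|u(\hat t)-\vartheta|\le C\epsilon^2,\qquad |u'(\hat t)|\le C\epsilon.\tag{9}$$

There are at most $CN\epsilon^{-1}\log N$ candidate points $\hat t$.

We have $|\bar u-K|\le Cs$ everywhere and $|\bar u'-K'|\le Cs$ on $[2\rho,\infty)$. Since both crossings of $K$ are transversal, the set $\{|\bar u-\vartheta|\le\sqrt\epsilon\}$ lies in two intervals of length $C\sqrt\epsilon$ on which $|\bar u'|\ge c$. They contain at most $CN\epsilon^{-1/2}$ candidates. By (8), each of these satisfies the second inequality of (9) with probability at most $C\epsilon$. Every other candidate satisfies the first with probability at most $C\epsilon^{3/2}$. The total is at most $CN\sqrt\epsilon\log N=o(N^{-4})$.

Now assume conditions 1–3. Either $u<\vartheta-\epsilon^2$ everywhere, or, on first reaching this level, $u$ rises to $\vartheta+\epsilon^2$ with slope greater than $\epsilon$. The perturbation changes $u$ by at most $CN\delta<\epsilon^2$. So a silent neuron stays silent, and a spike moves by at most $CN\delta/\epsilon\le N^{14}\delta\le N^{-14}$. By conditions 1 and 2, the spike is at distance at least $cN^{-13}$ from every input spike. The causal set is therefore unchanged. ∎

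*Proof of Theorem 1.* Put $q'=(1+g^2)/2$ and $q=(3+g^2)/4$. Let $s_g=c(1-g^2)\le s_*$, with $c$ so small that Lemma 3 gives $\mathbb E\omega(t')\le q's^2$ for $s\le s_g$.

Fix $x\in\Omega$. If $g^2\le\frac23$, its clipped spread is at most $s_g$, provided $r$ is small. For larger $g$, Lemma 2 increases $w^{-2}$ by at least $\beta$ per layer while $2w>s_g$. In either case, a volley with $s\le s_g$ is reached within $C_g$ layers, except with probability $C_ge^{-c_gN}$.

Count layers from that volley on, use the origins of Lemma 3, and put $M_\ell=s_\ell^2/(q^\ell s_g^2)$. Let $A_\ell$ be the event that $M_0,\dots,M_\ell\le1$. Then

$$\mathbb E[M_\ell\mathbf 1_{A_\ell}]\le(q'/q)^\ell .$$

On $A_\ell$, the variable $M_{\ell+1}$ is conditionally an average of $N$ independent variables with mean at most $q'/q<1$ and $2p$-th moment at most $C_pM_\ell$. By the Marcinkiewicz–Zygmund and Markov inequalities, it exceeds $1$ with conditional probability at most $C_{g,p}M_\ell N^{-p}$. Summing over $\ell$ shows that $s_\ell\le q^{\ell/2}s_g$ for all $\ell$, except with probability $C_{g,p}N^{-p}$.

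By Lemma 3, the probability that $A_\ell$ holds and some spike time of layer $\ell+1$ is more than $\rho$ from its origin is at most $CN\exp(-cq^{-\ell/2})$. The sum over $\ell\ge C_g\log\log N$ decays faster than any power of $N$. Consecutive origins are more than $2\rho$ apart, so all causal sets beyond layer $L_0$ equal $[N]$. Since $p$ is arbitrary, (a) follows.

Call $x$ *good* if the conclusion of (a) holds and all neurons of the first $L_0$ layers have the property of Lemma 4. Each $x$ is good with probability at least $1-N^{-2}$. By Fubini's theorem and Markov's inequality, the good inputs cover a fraction $\alpha$ of $\Omega$ with probability at least $1-1/N$.

Taking $r\le1$, divide $\Omega$ into $N^{14d(L_0+1)}$ cubes of side at most $N^{-14(L_0+1)}$. By induction with Lemma 4, two good inputs in one cube have the same causal sets in the first $L_0$ layers. By (a), the same is true in all later layers. They therefore share a piece at every depth, which proves (b). ∎

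#### A.2.3 Growth of the angle between two volleys

From now on, $g>1$. Consider the volleys $\mathbf t,\tilde{\mathbf t}$ of two inputs in the same layer. Call them a *regular pair* if both are regular with the same set $S$, each with its own origin, and their spreads $w,\tilde w$ differ by a factor of at most $2$. Tildes mark quantities belonging to $\tilde{\mathbf t}$. Define

$$V=\{v\in\mathbb R^n:\text{ for some }F\in\mathcal E,\ v_j=F(\tilde t_j)\text{ for all }j\in S\}.$$

The pair is *$\phi$-separated* if

$$\operatorname{dist}(v,V)\ge\phi\operatorname{sd}(v)\qquad\text{for all }v\in\operatorname{span}(f_S,h_S).$$

We first show that separation supplies fresh randomness. Assume $0<\phi\le w^{20}$, and let $\Pi$ be the orthogonal projection onto $V$. This space contains $\mathbf 1,\tilde f_S,\tilde h_S$ and all vectors supported outside $S$. By (1), $\Pi G$ determines $\tilde P,\tilde Q,\tilde R$ and $R$.

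Separation says that the covariance of $z$ given $\Pi G$ is at least $\phi^2I$. On an enlarged probability space we can thus write, independently for each neuron,

$$z^i=H^i+\phi\Gamma^i .$$

Here the $\Gamma^i$ are standard Gaussian vectors in $\mathbb R^2$, independent of the $\sigma$-algebra $\mathcal F$ generated by all $\Pi G_i$ and $H^i$.

Let $S'$ consist of the neurons that are typical for both volleys and satisfy $|\Gamma^i|\le\lambda$. W.o.p. it is admissible for both volleys. Define the $\mathcal F$-measurable numbers

$$y_i^0=y\big(P(H^i),Q(H^i),R_i\big),\qquad \tilde y_i^0=y(\tilde P_i,\tilde Q_i,\tilde R_i),$$

setting either to $0$ if its arguments violate $\Xi\le c_0$. For $i\in S'$ we have $|H^i|\le2\lambda$ and

$$\tilde y_i=\tilde y_i^0,\qquad y_i=y_i^0+\phi\,\nabla Y_0(H^i)\cdot\Gamma^i+O(\phi w^{19}).\tag{10}$$

To verify the second relation, subtract the equations (2) that define $y_i$ and $y_i^0$. First, $|y_i-y_i^0|\le C\phi\lambda$, so the terms $R_i$ differ by $O(w^{40}\phi\lambda)$. Linearising the analytic part at $(y_i^0,H^i)$ costs $O(\phi^2\lambda^2)$. Replacing $y_i^0$ by $Y_0(H^i)$ in its derivatives costs another $O(w^{40}\phi\lambda)$. Implicit differentiation now gives (10).

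**Lemma 5 (Expansion).** If a regular pair is $\phi$-separated with $\phi\le w^{20}$, then w.o.p. the next volleys, with the set $S'$, are $(1+cw^4)\phi$-separated.

*Proof.* For a unit vector $\xi\in\mathbb R^2$, put $F=\xi_1f/w+\xi_2h/w^2$. The space $\mathcal E$ is translation invariant. So, up to scaling, the vectors to be tested in the next layer are

$$v_i=\big(F(y_i)-F(\sigma)\big)\mathbf 1_{i\in S'},$$

with $\sigma$ as in Lemma 2.

*Step 1: polynomial approximation.* The function $Y_0$ is holomorphic and bounded for complex $|z|\le c/w$, and $Y_0(0)=0$. By Cauchy's estimates, the Taylor coefficients of degree $j$ of $f\circ Y_0$ and $h\circ Y_0$ are at most $(Cw)^j$. The two series start in degrees $1$ and $2$, respectively.

Let $U$ be the Taylor polynomial of $F\circ Y_0$ of degree $20$. Its coefficients are $O(1)$. On $|z|\le2\lambda$, both $F\circ Y_0-U$ and its gradient are $O(w^{18})$. By (6),

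$$\operatorname{sd}(v)^2=\operatorname{Var}U(z)+O(w^{10}).\tag{11}$$

*Step 2: a strict Poincaré inequality.* We claim that, uniformly in $\xi$,

$$\mathbb E|\nabla U(z)|^2\ge\operatorname{Var}U(z)+cw^4.\tag{12}$$

If $U_j$ is the Hermite component of degree $j$, then

$$\mathbb E|\nabla U|^2-\operatorname{Var}U=\sum_{j\ge2}(j-1)\,\mathbb EU_j^2 .$$

This nonnegative quadratic form vanishes only on affine polynomials. As the degree is bounded, it is at least $c(u_2^2+u_3^2)$, where $u_j$ is the coefficient of $z_1^j$ in $U$. By (4), (5) and Cauchy's estimates on $|z|\le1$,

$$u_2=\xi_2\big(g^2+O(w)\big)+O(w^2),\qquad u_3=-\tfrac\beta2g^3w^2\xi_1+O(w^3+w|\xi_2|).$$

If $|\xi_2|\ge w^{3/2}$, then $|u_2|\ge cw^2$. Otherwise $|u_3|\ge cw^2$. This proves (12).

*Step 3: the fresh randomness cannot be fitted.* Put $b_i=\nabla U(H^i)\mathbf 1_{|H^i|\le2\lambda}$ and $X_i=b_i\cdot\Gamma^i$. Note that $|b_i|\le w^{-1}$. Since $F',F''=O(w^{-2})$, relation (10) gives

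$$F(y_i)=F(y_i^0)+\phi\big(X_i+O(w^{17})\big),\qquad i\in S'.$$

Let $\mathcal L\subseteq\mathbb R^N$ be spanned by $\mathbf 1,f(y^0),h(y^0),f(\tilde y^0),h(\tilde y^0)$. It is $\mathcal F$-measurable and has dimension at most five. For $T\subseteq[N]$, put

$$D_T=\min_{l\in\mathcal L}\|(X-l)\mathbf 1_T\|.$$

With $V'$ denoting the space $V$ of the next layer, it follows that

$$\operatorname{dist}(v,V')\ge\phi\,(D_{S'}-Cw^{17}).\tag{13}$$

Fix $T$ and $\xi$, and condition on $\mathcal F$. Then $D_T$ is a $w^{-1}N^{-1/2}$-Lipschitz function of $(\Gamma^i)_i$. Projecting out five dimensions leaves

$$\mathbb E[D_T^2\mid\mathcal F]\ge\frac1N\sum_{i\in T}|b_i|^2-\frac5{w^2N}.$$

For large $N$, Gaussian concentration therefore gives

$$D_T\ge\Big(\frac1N\sum_{i\in T}|b_i|^2\Big)^{1/2}-2w^{10},$$

except with probability $e^{-w^{22}N/2}$.

At most $e^{w^{149}N}$ sets $T$ omit no more than $w^{150}N$ indices. Take a union bound over these sets and over a $w^{20}$-net of unit vectors $\xi$. The inequality then applies to $T=S'$, even though $S'$ depends on the $\Gamma^i$. It extends to all $\xi$ with error $O(w^{19})$, because $X_i$ and $b_i$ are $w^{-1}$-Lipschitz in $\xi$ for $i\in S'$.

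Finally, $|H^i-z^i|\le w^{19}$ on $S'$, so (6) yields $D_{S'}^2\ge\mathbb E|\nabla U|^2-O(w^{10})$. Together with (11)–(13), this gives

$$\operatorname{dist}(v,V')^2\ge\phi^2\big(\operatorname{sd}(v)^2+cw^4\big).$$

Since $\operatorname{sd}(v)\le C$, the lemma follows. ∎

#### A.2.4 From angles to different causal sets

The next lemma uses that every causal set is an initial segment of the spike order. This is the nesting property exploited for upper bounds in [8, 9].

**Lemma 6 (Splitting).** Suppose that a regular pair in layer $\ell$ is $w^{20}$-separated. W.o.p., some neuron of layer $\ell+2$ has different causal sets for the two inputs. For the first input, it fires before time $\rho$, measured from the origin of layer $\ell+1$.

*Proof.* Apply (10) with $\phi=w^{20}$. Since $\nabla Y_0(H^i)=(gw,0)+O(w^2\lambda)$,

$$y_i=y_i^0+w^{21}\big(g\Gamma^i_1+O(w\lambda^2)\big),\qquad i\in S'.$$

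Some interval of length $w^{21}/2$ contains at least $cw^{21}N$ of the numbers $y_i^0$. Sort the corresponding neurons by $\tilde y_i^0$ and split them into an earlier and a later half. These choices are $\mathcal F$-measurable.

Let $A_-$ consist of the members of the later half that lie in $S'$ and have $\Gamma_1^i<-1$. Let $A_+$ consist of the members of the earlier half that lie in $S'$ and have $\Gamma_1^i>1$. By Hoeffding's inequality, and since $S'$ omits at most $w^{150}N$ neurons, w.o.p. both sets have at least $cw^{21}N$ elements. The spike times of layer $\ell+1$ satisfy

$$t'_i+w^{21}\le t'_j,\qquad \tilde t'_j\le\tilde t'_i\qquad(i\in A_-,\ j\in A_+).$$

For the second input, every causal set that meets $A_-$ contains $A_+$. Put $t_\pm=\min_{i\in A_\pm}t'_i$, so that $t_\pm\le\rho$. It suffices to find a neuron that, for the first input, fires in $(t_-,t_+)$.

A neuron of layer $\ell+2$ is calm with probability at least $\frac12$. It then satisfies $|u|\le\vartheta/2$ on $(-\infty,\rho]$. Add to its weights the vector

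$$v=\frac{2\vartheta}{k(w^{21})}\left(\frac{\mathbf 1_{A_-}}{|A_-|}-\frac{\mathbf 1_{A_+}}{|A_+|}\right).$$

This leaves $u$ unchanged up to time $t_-$ and raises $u(t_+)$ by at least $2\vartheta$. The modified neuron thus fires in $(t_-,t_+)$.

As $v$ has sum zero, the modification is the translation of $G$ by $v_0=\sqrt N\,v/g$, and $|v_0|^2\le Cw^{-63}$. For any measurable set $A$, the Gaussian density formula and Cauchy–Schwarz give

$$\Pr[G\in A+v_0]\ge\Pr[G\in A]^2e^{-|v_0|^2}.$$

So each of the $N$ independent neurons fires in $(t_-,t_+)$ with probability at least $c_w>0$, and w.o.p. one of them does. ∎

#### A.2.5 Proof of Theorem 2

It remains to produce an initial angle. Volumes are normalised so that $\operatorname{vol}\Omega=1$.

**Lemma 7 (First layer).** For every $\delta>0$, there is a set of pairs in $\Omega^2$, of volume at most $C\delta^c$, with the following property. Let $(x,\tilde x)$ lie outside it and have positive spreads within a factor of $2$. Then w.o.p., uniformly in $\delta$, the volleys of layer $1$ are $c\delta$-separated, with $S'$ the set of neurons that are typical for both inputs.

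*Proof.* Let $T(x,\nu)$ be the spike time of a neuron with weights $1/d+d^{-1/2}(\nu_j-\bar\nu)$, so that $\nu=gG$. For small $r$, Appendix A.1.2 shows that $T$ is analytic for $x\in(-2r,2r)^d$ and $|\nu|<2$. Let $\Delta(x,\tilde x,\nu^1,\dots,\nu^5)$ be the determinant of the matrix with rows

$$\Big(1,\ f(T(x,\nu^i)),\ h(T(x,\nu^i)),\ f(T(\tilde x,\nu^i)),\ h(T(\tilde x,\nu^i))\Big).$$

We check that $\Delta\not\equiv0$. By implicit differentiation, $\nabla_\nu T(x,0)$ is a nonzero multiple of the vector $(k(T-x_j))_j$ minus its mean. For $x=(r,0,\dots,0)$ and $\tilde x=(0,r,0,\dots,0)$, the two gradients are linearly independent, since $d\ge3$. Hence $(T(x,\nu),T(\tilde x,\nu))$ covers an open subset of $\mathbb R^2$. On any such set, the five functions $1,f(t),h(t),f(\tilde t),h(\tilde t)$ are linearly independent. So $\Delta\ne0$ for some $\nu^1,\dots,\nu^5$.

Let $B$ be the closed unit ball of $\mathbb R^d$. The set $\{|\Delta|\le\delta\}$ has relative volume at most $C\delta^c$ in $\Omega^2\times B^5$. Indeed, by the Weierstrass preparation theorem, $\Delta$ is locally a nonvanishing function times a monic polynomial in one linear coordinate. A monic polynomial of degree $p$ has modulus at most $\delta$ on a set of length at most $2p\delta^{1/p}$. Compactness gives the bound.

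By Markov's inequality, outside a set of pairs of volume $C\delta^c$ we have $|\Delta|>\delta$ on at least half of $B^5$. Fix such a pair, and split the neurons into blocks of five. Each block has all its $\nu^i$ in $B$ and $|\Delta|>\delta$ with probability at least a constant that depends only on $d$. For small $w_0$, w.o.p. at least $cN$ such blocks lie entirely in $S'$.

The matrix of each such block has bounded entries, so its least singular value is at least $c\delta$. Let $F=\xi_0+\xi_1f+\xi_2h$ vanish at the origin of the first volley of layer $1$, and let $v_i=F(T(x,\nu^i))\mathbf 1_{i\in S'}$. Summing over the blocks gives

$$\operatorname{dist}(v,V')\ge c\delta\,|(\xi_1,\xi_2)|\ge c\delta\operatorname{sd}(v).\qquad∎$$

*Proof of Theorem 2.* Choose $g_0\in(1,\sqrt2]$ with $1-g_0^{-2}\le\beta w_0^2$. By (7), the condition $w\le w_0$ is then preserved from layer to layer. Iterating (7) gives

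$$\frac{\beta(1-g^{-2\ell})}{1-g^{-2}}\le\frac1{w_\ell^2}\le\frac{g^{-2\ell}}{w(x)^2}+\frac{3\beta}{1-g^{-2}},\tag{14}$$

where $w_\ell$ is the spread in layer $\ell\ge1$.

Let $\Omega_j=\{x\in\Omega:2^{-j-1}<w(x)\le2^{-j}\}$. Choose a finite index set $J$ such that the sets $\Omega_j$, $j\in J$, have total volume at least $1-\alpha/2$. Fix $j\in J$ and $x,\tilde x\in\Omega_j$.

The inverse squared spreads of these inputs differ by a factor of at most $4$. This persists under (7), because the two values of $\zeta$ differ by a factor of at most $3$. The volleys therefore remain a regular pair.

By (14), all spreads are bounded below in terms of $g$ and $\alpha$. Each application of a lemma thus fails with probability at most $e^{-c_{g,\alpha}N}$. Also by (14), $w_\ell^2$ is comparable to $g-1$ after $C_{g,\alpha}$ layers.

Suppose that $(x,\tilde x)$ lies outside the exceptional set of Lemma 7 for some $\delta<1$. Starting from $\phi=c\delta$, apply Lemma 5 for as long as $\phi\le w_\ell^{20}$. After the initial layers, each step multiplies $\phi$ by at least $1+c(g-1)^2$. Hence Lemma 6 produces a neuron with different causal sets in some layer

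$$\ell\le C_{g,\alpha}+C(g-1)^{-2}\log(1/\delta).\tag{15}$$

Let $L\ge\ell$, and continue to apply Lemma 2 to the input $x$ alone up to layer $L$. The causal set of every typical neuron contains the set $S$ of the preceding layer. By backward induction, all these sets belong to the causal subnetwork of $x$. So does the neuron of Lemma 6: either $\ell=L$, or it fires before every typical neuron of layer $\ell+1$. Thus $x$ and $\tilde x$ lie in different pieces at depth $L$.

For large $L$, choose $\delta$ so that the right side of (15) equals $L$. Put

$$\Sigma=\sum_{j\in J}\ \sum_{\text{pieces }\mathbb P}\operatorname{vol}(\mathbb P\cap\Omega_j)^2 .$$

This is the volume of the set of pairs that lie in a common $\Omega_j$, $j\in J$, and in a common piece. By Fubini's theorem,

$$\mathbb E\Sigma\le C_{g,\alpha}\Big(e^{-c(g-1)^2L}+Le^{-c_{g,\alpha}N}\Big).$$

Take $c_*=c/3$. For small $\kappa$ and $L\le\kappa N$, the right side is at most $C_{g,\alpha}e^{-3\gamma L}$.

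Pieces that cover volume $\alpha$ of $\Omega$ cover volume at least $\alpha/2$ of $\bigcup_{j\in J}\Omega_j$. Cauchy–Schwarz therefore gives $(\alpha/2)^2\le|J|\,\eta_L(\alpha)\,\Sigma$. By Markov's inequality,

$$\Pr\big[\eta_L(\alpha)\le e^{\gamma L}\big]\le C_{g,\alpha}e^{-2\gamma L}\le e^{-\gamma L}$$

for $L\ge L_1$. Enlarging $L_1$ also ensures that $N\ge L_1/\kappa$ is large enough for all the lemmas used. ∎
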